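# A Sharp Recovery Condition for Phase Unwrapping via Graph Cuts

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graph cuts minimize convex phase unwrapping energies exactly, but this does not say when the minimizer is the true phase. We answer that question for a smooth surface sampled on an $N\times N$ grid, with arbitrary bounded slopes and independent, identically distributed phase noise of any strength having a positive $C^1$ density. The energy is unweighted, and the clique potential is any convex function with growth exponent $1\le p\le2$, quantized or not. The answer is the sign of one number $\Gamma$, the least mean line tension of a curve that is closed or crosses the image. If $\Gamma>0$, the mean square unwrapping error between any two pixels is bounded independently of $N$. If $\Gamma<0$, the root mean square error is at least proportional to $N$, with probability tending to one. The borderline $\Gamma=0$ is not decided. For the nonquantized quadratic potential, every nonconstant surface has a single critical amplitude, and at high coherence some surfaces with arbitrarily severe aliasing are recovered with bounded error.**

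***Index Terms*—Aliasing, energy minimization, graph cuts, Itoh condition, line tension, phase transition, phase unwrapping (PU), stochastic homogenization.**

## I. Introduction

Interferometric radar (InSAR), magnetic resonance imaging, and optical interferometry encode a physical quantity in a phase image $\phi$. The sensor delivers only

$$\psi=\mathcal W(\phi+n),\tag{1}$$

where $n$ is noise and $\mathcal W$ reduces modulo $2\pi$ to $[-\pi,\pi)$. Phase unwrapping (PU) restores the missing multiples of $2\pi$ [2]. It is immediate under the Itoh condition [3], which asks that neighboring values differ by less than $\pi$. Steep terrain violates this condition, and realistic noise violates it at a positive fraction of the pixels.

A standard remedy is to choose the unwrapping of least energy. Flynn [4] and Costantini [5] solved the $L^1$ problem, and Dias and Leitão [6] the quadratic one. The PUMA algorithm of Bioucas-Dias and Valadão [1] solves the problem for every convex potential by a sequence of minimum cuts. Those authors report error-free results at coherence 0.7, and also on an aliased surface. Their theorems concern the energy, however, and leave open why and up to what point the minimizer is right.

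Existing recovery guarantees are mainly of three kinds. Deterministic ones require first- or higher-order differences to be small everywhere [3], [7]. Denoising methods first reduce the noise and then apply a condition of Itoh type [8], [9]. In a Bayesian setting, Garban and Sepúlveda [10] show that the conditional mean recovers a wrapped Gaussian free field at low temperature, and that no estimator does so at high temperature. They do not show that the two regimes meet.

In physics, related minimizers appear as ground states of surfaces on disordered substrates. They have been studied numerically [11], and disorder-driven transitions between flat and rough phases have been predicted [12].

### A. Contributions

The main contribution is a recovery condition that is necessary and sufficient, up to its borderline case, for convex energies with growth exponent $1\le p\le2$. The noise and the local slope determine a *line tension*, the effective cost per unit length of a wrong $2\pi$ step. Unwrapping succeeds if all curves have mean tension bounded below by a positive constant. It fails if one curve has negative tension. To our knowledge, no matching conditions were known for any of these estimators at a fixed noise level.

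The failure half uses stochastic homogenization, as in Dal Maso and Modica [13]. That theory cannot distinguish a bounded error from an error $o(N)$. The substance of the paper is the other half: a corner of the homogenized energy forces bounded errors at the pixel level, with no assumption that the noise is small.

Among related works, the noiseless form of our condition is a continuous minimum cut problem in the sense of Strang [14]. Lammers [15] proves a dichotomy for thermal height functions, using correlation inequalities that we do not have here. We borrow Widman's hole-filling argument [16] and the induction tolerating one bad box that is familiar from multiscale analysis [17].

## II. Problem Formulation

### A. Observation Model and Energy

Pixels are the unit squares of $\mathbb Z^2$, identified with their centers. Points of $\mathbb Z^2$ are called *corners*. The image consists of the pixels in $N\Omega$, where $\Omega=[0,1]^2$. For an edge $e=(x,x+\mathbf e_i)$ between pixels, write $\nabla g_e=g_{x+\mathbf e_i}-g_x$. We assume the following.

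- **(A1)** $\phi_x=Nf(x/N)$, where $f$ is $C^2$ on a neighborhood of $\Omega$. Thus $\nabla f$ is the slope in radians per pixel. It may exceed $\pi$.
- **(A2)** The $n_x\in[-\pi,\pi)$ are independent, with a common density that is positive and $C^1$ on the circle. This includes InSAR phase noise of every coherence below one.
- **(A3)** The potential is $V=C$ or $V=C\circ Q_{2\pi}$, where $Q_{2\pi}(s)=s-\mathcal W(s)$. The function $C\ge0$ is convex, and $c|s|^p-c'\le C(s)\le c'(1+|s|^p)$ for some $c,c'>0$ and $p\in[1,2]$.

Every unwrapping of $\psi$ has the form $\hat\phi=\phi+n+2\pi k$, where the integer image $k$ is its *wrap-count error*. With unit quality maps, the energy of [1] is

$$E(k)=\sum_eV(\nabla\hat\phi_e)=\sum_eV_e(\nabla k_e),\qquad V_e(m)=C(b_e+2\pi m).\tag{2}$$

The bounded offset $b_e$ is $\nabla(\phi+n)_e$ or its quantization. Let $\operatorname{err}(k)^2=N^{-2}\sum_x(k_x-\bar k)^2$, where $\bar k$ is the mean of $k$. Constants implicit in $\lesssim$ never depend on $N$ or on the size of a box.

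We extend $V_e$ linearly between integers. If $g$ is a real image and $U$ is uniform on $[0,1)$, then

$$\mathbb E_U\,E(\lfloor g+U\rfloor)=E(g).\tag{3}$$

Since $2p-2\le p$, replacing $b_e$ by another bounded offset $b'_e$ changes the potential by

$$|V_e(m)-V'_e(m)|\lesssim|b_e-b'_e|\,(1+|m|^p)^{1/2}.\tag{4}$$

### B. Line Tension

Consider the planar phase $\theta\cdot x$ on the infinite grid, with law $\mathbb P_\theta$. A *local field* $h$ is obtained by applying one bounded measurable function to the noise in a fixed finite window around each pixel. Let $e_1,e_2$ be the two edges leaving a pixel. The energy per pixel of an error of slope $t\in\mathbb R^2$ is

$$\sigma(\theta,t)=\inf_{h\ \rm local}\ \mathbb E_\theta\sum_{i=1}^2V_{e_i}(t_i+\nabla h_{e_i}).\tag{5}$$

This is finite and convex in $t$. Near-minimizers have gradients bounded in $L^p$, so (4) makes $\sigma$ jointly continuous. The same estimate compares two noise laws: couple them pixel by pixel, and replace $h$ by its conditional expectation given the other noise.

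Let $J$ be the counterclockwise rotation by a right angle, and let $\mathcal Y(\theta)$ be the subdifferential of $\sigma(\theta,\cdot)$ at $0$. The *line tension* is

$$\tau(\theta,v)=\inf_{\lambda>0}\frac{\sigma(\theta,\lambda Jv)-\sigma(\theta,0)}{\lambda}=\max_{y\in\mathcal Y(\theta)}y\cdot Jv.\tag{6}$$

It is sublinear in $v$, locally bounded, and upper semicontinuous. It may be negative. Define the *margin*

$$\Gamma(f)=\inf_\gamma\frac1{|\gamma|}\int\tau\big(\nabla f(\gamma(s)),\gamma'(s)\big)\,ds.\tag{7}$$

Here $|\gamma|$ is length, and $\gamma$ ranges over the *admissible* curves: polygonal curves in $\Omega$, not necessarily simple, that are closed or have both ends on $\partial\Omega$.

## III. Recovery Condition: Convex Potentials

**Theorem 1:** Assume (A1)–(A3).

(a) If $\Gamma(f)>0$, there is a constant $c_0$ such that, for every $N$ and all pixels $x,x'$,

$$\mathbb E\max_k\,(k_x-k_{x'})^2\le c_0,$$

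where the maximum is over the minimizers of (2).

(b) If $\Gamma(f)<0$, there is $c_0>0$ such that, with probability tending to one, every minimizer satisfies $\operatorname{err}(k)\ge c_0N$.

*Proof:* See the Appendix.

The rest of this section develops the tools for the proof.

### A. Contours

A *walk* moves between neighboring corners. Each step crosses an edge $e$ and raises the pixel on its left by one, relative to the pixel on its right. This changes $\nabla k_e$ by $\gamma_e=\pm1$. Define

$$\operatorname{cost}_k(\gamma)=\sum_{\rm steps}\big[V_e(\nabla k_e+\gamma_e)-V_e(\nabla k_e)\big].$$

Let $h,k$ be integer images on a rectangle. The field $\nabla(k-h)$ is a flow conserved at the interior corners. It therefore decomposes into *contours*: simple walks, closed or ending on the frame, that all cross any given edge in the same direction. The next lemma is the convexity argument behind [1, Theorem 1].

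**Lemma 1:** If $\gamma$ is part of a contour of $k-h$ and $\gamma^{-1}$ is its reversal, then

$$\operatorname{cost}_h(\gamma)+\operatorname{cost}_k(\gamma^{-1})\le0.\tag{8}$$

If $\nabla j$ is the sum of some of the contours $\gamma$, then

$$\sum_\gamma\operatorname{cost}_h(\gamma)\le E(h+j)-E(h)\le E(k)-E(k-j).\tag{9}$$

*Proof:* Both hold edge by edge, because the increments of $V_e$ are nondecreasing. ■

Let $B(z,r)$ be the square of corners within $\ell^\infty$ distance $r$ of $z$. An image on this box is defined on all pixels touching those corners. The outermost pixels form the *rim*. The *size* of the image is $\sum_e(1+|\nabla\hat\phi_e|^p)$.

Call $k$ *settled* in a box if every simple cycle there has nonnegative cost, and every counterclockwise one has positive cost. All closed walks then have nonnegative cost. By (9) and (3), a settled image minimizes $E$ among real images with the same rim. Every integer rim has a settled extension: take an integer minimizer with the largest $\sum_xk_x$.

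**Lemma 2:** There is $\alpha\in(0,1)$ with the following property. Let $k$ be settled in $B(z,2r)$, with size at most $Kr^2$. Any $a,b\in B(z,r)$ are joined by a walk in $B(z,r)$ of cost at most

$$O\big(\sqrt K\,r^{1-\alpha}|a-b|^\alpha\big).$$

Consequently, every walk from $b$ to $a$ in $B(z,2r)$ costs at least the negative of this bound.

*Proof:* See the Appendix.

### B. Local Certificates

A box of *scale* $L$ is a box $B(z,10L)$. A *$(\rho,\delta,K)$-certificate* for it is a settled image of size at most $KL^2$ such that every walk in the box, from $a$ to $b$, satisfies

$$\operatorname{cost}(\gamma)\ge\rho(b-a)-\delta L.$$

Whether a certificate exists depends only on the wrapped differences in the box.

**Lemma 3:** Let $h,k$ be settled in a rectangle. Suppose their walks cost at least $\rho(b-a)-D$ and $\rho'(b-a)-D$, respectively, where $\rho(v)+\rho'(-v)\ge2s|v|$ and $s>0$. Then $\nabla h=\nabla k$ at distance more than $D/s+1$ from the boundary.

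*Proof:* By (8), every part of a contour of $k-h$ has displacement at most $D/s$. A contour through such an edge is therefore a cycle inside the rectangle. Both terms of (8) are then nonnegative, and one is positive, which is impossible. ■

**Lemma 4:** For each $\theta$ there is $K_0$ such that, for every $\delta>0$, a box of scale $L$ has a $(\tau(\theta,\cdot),\delta,K_0)$-certificate with $\mathbb P_\theta$-probability tending to one as $L\to\infty$.

*Proof:* See the Appendix.

### C. From One Scale to All Scales

Lemma 4 gives no rate and treats only planar phases. The next result removes both limitations.

**Proposition 1:** Fix a sublinear $\rho$, numbers $s>0$ and $K_0\ge1$, and a bound on $|\nabla\phi|$. There are $\delta_0,\eta_0>0$ with the following property. Let $\mathcal U$ be a square or the plane. Suppose that, for some $L_0\ge10$, every box of scale $L_0$ in $\mathcal U$ has a $(\rho+2s|\cdot|,\delta_0,K_0)$-certificate with probability at least $1-\eta_0$.

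Then, for all $\delta,A>0$ and all large $L$, every box of scale $L$ with $B(z,100L)\subset\mathcal U$ has a $(\rho,\delta,L)$-certificate with probability at least $1-L^{-A}$. The threshold for $L$ is uniform in $\phi$ and $\mathcal U$.

*Proof:* See the Appendix.

### D. Energy of Nearly Correct Unwrappings

For Theorem 1(b), we need to know that images with small error cannot beat the energy of slope zero.

**Lemma 5:** For all $\varepsilon,K>0$ there is $c_0>0$ such that the following holds with probability tending to one. Every $k$ with $\sum_e|\nabla k_e|^p\le KN^2$ and $\operatorname{err}(k)\le c_0N$ satisfies

$$E(k)\ge N^2\Big(\int_\Omega\sigma(\nabla f,0)-\varepsilon\Big).$$

*Proof:* See the Appendix.

### E. Weak Noise

Without noise, $\mathcal Y(\theta)$ is the rectangle

$$\mathcal Y_0(\theta)=\prod_{i=1}^2\big[V(\theta_i)-V(\theta_i-2\pi),\ V(\theta_i+2\pi)-V(\theta_i)\big].$$

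**Proposition 2:** Let $\Theta$ be a compact set of slopes on which $\mathcal Y_0$ has nonempty interior. If $V$ is quantized, assume also that no coordinate of a slope in $\Theta$ is an odd multiple of $\pi$. As the noise tends to zero in probability, $\mathcal Y(\theta)\to\mathcal Y_0(\theta)$ in Hausdorff distance, uniformly on $\Theta$.

*Proof:* See the Appendix.

## IV. The Quadratic Potential

Let $V(s)=s^2$, the potential used in the noise and aliasing experiments of [1]. Expanding the square gives $\sigma(\theta,t)=\sigma(0,t)+4\pi\theta\cdot t+|\theta|^2$. Hence

$$\tau(\theta,v)=4\pi\big[\mu(v)+\theta\cdot Jv\big],\qquad\mu(v)=\tau(0,v)/(4\pi).\tag{10}$$

The function $\mu$ depends only on the noise law. It is sublinear and has the symmetries of the square, so it is either a norm or identically zero. Define

$$A_c(f)=\inf_\gamma\frac{\int\mu(\gamma')\,ds}{\left|\int\nabla f(\gamma)\cdot J\gamma'\,ds\right|},\tag{11}$$

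where $\gamma$ ranges over admissible curves with nonzero denominator. Such curves exist if $f$ is nonconstant, since otherwise $f$ would be harmonic with zero normal derivative.

**Theorem 2:** Assume (A1) and (A2), with $f$ nonconstant and $V(s)=s^2$. The surface $Af$ has bounded error in the sense of Theorem 1(a) if $0\le A<A_c(f)$. It has error at least proportional to $N$ in the sense of Theorem 1(b) if $A>A_c(f)$.

Moreover, $\mu(v)\to\pi(|v_1|+|v_2|)$ as the noise tends to zero, and $\mu\to0$ as its law tends to the uniform law.

*Proof:* See the Appendix.

## V. Application Examples

*1) Surfaces Obeying the Itoh Condition:* Let $C(s)=|s|^p$ with $1\le p\le2$, quantized or not, and suppose $\max_{\Omega,i}|\partial_if|<\pi$. The rectangles $\mathcal Y_0(\nabla f)$ contain a common disk around the origin. By Proposition 2, $\Gamma>0$ at all sufficiently high coherences. The error then stays bounded as $N\to\infty$, although the density of residues is positive.

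*2) Aliasing:* Let $V(s)=s^2$ and $\mu\ne0$, and let $f$ vanish near $\partial\Omega$. Let $g$ be the winding number of $\gamma$, closed outside $\Omega$ if necessary. The denominator of (11) is $|\int_\Omega(g-\bar g)\Delta f|$. By the Sobolev–Poincaré inequality, this is $O(\|\Delta f\|_2|\gamma|)$. A small $\|\Delta f\|_2$ therefore guarantees recovery. In two dimensions this norm does not bound $\max|\nabla f|$, so some surfaces of arbitrarily large slope are recovered with bounded error.

*3) Low Coherence:* For the quadratic potential and any fixed nonconstant $f$, Theorem 2 gives $A_c(f)\to0$ as the coherence tends to zero. Below some positive coherence, depending on $f$, the exact minimizer therefore has error at least proportional to $N$.

## VI. Concluding Remarks

For smooth surfaces in independent noise, the sign of the margin (7) decides whether convex unwrapping has bounded error or error at least proportional to the image side. For the quadratic potential, the pointwise Itoh condition is replaced by a comparison between the flux of $\nabla f$ across each curve and a noise-dependent length of that curve.

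We have not treated $\Gamma=0$, exponents $p>2$, nonconvex potentials, quality maps, or volumes. We have no closed form for $\tau$ at intermediate noise levels, and we do not know whether $\mu$ vanishes at some positive coherence.

## Appendix

*Proof of Lemma 2:* Let $F(t)$ be the size of $k$ in $B(a,t)$, with $4\le t\le r/2$. Replace $k$ in $B(a,t)$ by its mean on the annulus $B(a,2t)\setminus B(a,t)$, and interpolate across the annulus with a linear cutoff. Minimality, (A3), and the Poincaré inequality on the annulus give

$$F(t)\le c_1[F(2t)-F(t)].$$

Thus $F(t)\le\frac{c_1}{1+c_1}F(2t)$. Iteration gives $F(t)\lesssim Kr^2(t/r)^{2\alpha}$ for some $\alpha\in(0,1)$. The same holds around $b$.

Choose a corner uniformly in $B(a,|a-b|)\cap B(z,r)$, and join it to $a$ and $b$ by digitized segments. An edge at distance $t$ from $\{a,b\}$ is crossed with probability $O(1/(1+t))$. A step costs $O((1+|\nabla k_e|^p)^{1/2})$ in absolute value. By Cauchy–Schwarz on dyadic annuli, the expected cost is at most a constant times

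$$\sum_{t\ \text{dyadic},\ t\lesssim|a-b|}\sqrt K\,r\,(t/r)^\alpha\lesssim\sqrt K\,r^{1-\alpha}|a-b|^\alpha.$$

The last assertion follows because closed walks have nonnegative cost. ■

*Proof of Lemma 4:* Identify a stationary edge field $\xi$, measurable in the noise, with $(\xi_{e_1},\xi_{e_2})$. The functional $\Phi(\xi)=\mathbb E\sum_iV_{e_i}(\xi_{e_i})$ is convex and continuous on $L^p$. Put $\sigma_0=\sigma(\theta,0)$.

*Dual fields.* Let $y\in\mathcal Y(\theta)$. On the subspace of fields $t+\nabla h$ with $h$ local, we have $y\cdot\mathbb E\xi\le\Phi(\xi)-\sigma_0$. The Hahn–Banach theorem extends the left side to $\xi\mapsto\mathbb E\,Y\cdot\xi$, preserving the inequality. Here $Y\in L^{p'}\subset L^2$, with $p'$ the conjugate exponent. Testing on the subspace shows that $\mathbb EY=y$ and that $Y$ is divergence free.

Write $V_e^*$ for the convex conjugate. Maximizing over $\xi$ pointwise gives $\mathbb E\sum_iV^*_{e_i}(Y_{e_i})\le-\sigma_0$. Consider the nonnegative *gap*

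$$V_e(m)+V_e^*(Y_e)-Y_em.\tag{12}$$

Along a minimizing sequence $m=\nabla h^{(j)}_e$ for $\sigma_0$, its expectation, summed over $e_1,e_2$, is at most $\Phi(\nabla h^{(j)})-\sigma_0\to0$. Therefore

$$\mathbb E\sum_iV^*_{e_i}(Y_{e_i})=-\sigma_0.\tag{13}$$

*A primal field.* Komlós's theorem [18] states that a sequence bounded in $L^1$ has a subsequence whose Cesàro means converge almost surely. Apply it to $\nabla h^{(j)}$. The limit $\xi$ is stationary and curl free. By convexity and Fatou's lemma, it belongs to $L^p$ and has zero gap for each of the fields $Y$.

Round a primitive of $\xi$ down to an integer image. Each difference becomes $\lfloor\xi_e\rfloor$ or $\lceil\xi_e\rceil$, so the gaps remain zero. Let $k$ be a settled image in $B(z,20L)$ with the same rim. Its energy is no larger, and $\sum_eY_e\nabla k_e$ is unchanged, so its gaps are also zero. By the ergodic theorem, its size is at most $K_0L^2$ with probability tending to one.

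*Walk costs.* Zero gap means that $Y_e$ is a subgradient of $V_e$ at $\nabla k_e$. For a walk from $a$ to $b$, this gives

$$\operatorname{cost}_k(\gamma)\ge\sum_{\rm steps}Y_e\gamma_e=y\cdot J(b-a)+P(b)-P(a).\tag{14}$$

The function $P$ exists because $Y$ is divergence free. Its increments are stationary, integrable, and of mean zero. By the ergodic theorem along the axes, $P(a)-P(z)=o(L)$ in probability on any fixed finite net of the rescaled box.

Applying (14) to the walks of Lemma 2 gives $|P(a)-P(b)|\lesssim L^{1-\alpha}|a-b|^\alpha$. The convergence is therefore uniform on $B(z,10L)$. Finally, let $y$ range over a sufficiently fine finite subset of $\mathcal Y(\theta)$. ■

*Proof of Proposition 1:* For a large integer $M$, put

$$M_j=M^{j+1},\qquad L_{j+1}=M_jL_j,\qquad K_{j+1}=c_2K_j,\qquad\delta_{j+1}=c_2K_jM_j^{-\alpha^2}.$$

The constant $c_2$ comes from the estimates below and does not depend on $M$. Choose $M$ large and $\delta_0$ small, so that $\sum_j\delta_j\le\min(s/2,1)$. Set $s_0=2s$ and $s_{j+1}=s_j-\delta_j\ge s$.

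Call a box of scale $L_j$ *good* if it has a $(\rho+s_j|\cdot|,\delta_j,K_j)$-certificate. Let $\eta_j$ bound the probability of being bad, over boxes with $B(z,100L_j)\subset\mathcal U$. We prove that one may take

$$\eta_{j+1}\lesssim M_j^4\eta_j^2.\tag{15}$$

Write $L=L_j$, $L'=L_{j+1}$, and $K=K_j$. Consider the boxes of scale $L$ with centers in $(z+L\mathbb Z^2)\cap B(z,40L')$.

*Gluing.* By Lemma 3, the gradients of certificates, restricted to the boxes $B(\cdot,9L)$, agree on overlaps. They define one curl-free field.

Take a walk for which the center nearest to each of its corners is good. Cut it whenever it has moved distance $L$, and let $\Lambda$ be the length of the resulting inscribed polygon. Adding the bounds for the pieces gives

$$\operatorname{cost}(\gamma)\ge\rho(b-a)+s_{j+1}\Lambda-\delta_jL.\tag{16}$$

A cycle of this kind either stays within distance $L$ of its start, and is then covered by one certificate, or has positive cost by (16). In both cases it meets the requirement for being settled.

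If no center in $B(z,11L')$ is bad, a primitive of the glued field is the required certificate at scale $L'$. Otherwise, let $w\in B(z,11L')$ be a bad center.

*Two unlikely events.* Boxes whose centers are more than $21L$ apart in $\ell^\infty$ are independent. Except with probability $O(M_j^4\eta_j^2)$, all bad centers therefore lie in $B(w,21L)$.

The glued field might still have nonzero circulation around $w$. For fixed $w$ and $R\in\{30L,60L\}$, consider the event that all centers on $\partial B(w,R)$ are good and the circulation along this square is nonzero. It forces a bad center inside the square, so it has probability $O(\eta_j)$.

These two events depend on disjoint sets of pixels, and a nonzero circulation around $w$ implies both. Summing over $w$ gives probability $O(M_j^2\eta_j^2)$. We exclude this event too.

*Repair.* The glued field now has a primitive outside $B(w,23L)$. Interpolate to a constant within $B(w,26L)$, as in Lemma 2, and round. We obtain an integer image $h$ on $B(z,40L')$, of size $O(KL'^2)$. Let $k$ be a settled image with the same rim. Its size is also $O(KL'^2)$.

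Put $D=B(w,30L)$. All contours of $k-h$ are cycles. By (8) and the observation after (16), each of them meets $D$. Suppose a contour makes an excursion $\gamma$ from $D$ back to $D$, reaching distance $R$ from $w$. Then (16), (8), and Lemma 2 give

$$sR-O(L)\le\operatorname{cost}_h(\gamma)\le-\operatorname{cost}_k(\gamma^{-1})\lesssim\sqrt K\,L'M_j^{-\alpha}.$$

Hence $\nabla k=\nabla h$ outside a box $D'\supset D$ centered at $w$, of radius $R_0=O(\sqrt K\,L'M_j^{-\alpha})$. For large $M$, we have $R_0\le L'$.

Split any walk in $B(z,10L')$ at its first and last visits to $D'$, if there are any. The outer parts obey (16). By Lemma 2, the middle part costs at least $-O(\sqrt K\,L'(R_0/L')^\alpha)$, and its displacement is $O(R_0)$. The whole walk therefore costs at least

$$\rho(b-a)+s_{j+1}|b-a|-c_2KM_j^{-\alpha^2}L'.$$

Thus $k$ is the required certificate, and (15) follows.

*Conclusion.* For small $\eta_0$, (15) gives $\eta_j\le2^{-2^j}$, whereas $L_j=L_0M^{j(j+1)/2}$. If $L_{j+1}\le L<L_{j+2}$, glue boxes of scale $L_j$. All the boxes needed are good except with probability $O(M_j^2M_{j+1}^2\eta_j)$, which is eventually below $L^{-A}$. For large $j$, the additive error $\delta_jL_j$ is at most $\delta L$, and the size $O(K_jL^2)$ is at most $L^3$. ■

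*Proof of Theorem 1(a):* Every minimizer satisfies $E(k)\le E(0)\lesssim N^2$, and hence $|k_x-k_{x'}|\lesssim N^2$. We may therefore take $N$ large and discard events whose probability decays faster than every power of $N$. Extend the phase and the independent noise slightly beyond the image.

*1) Certificates everywhere.* Apply (7) to short segments traversed in both directions. Upper semicontinuity gives

$$\tau(\theta,v)+\tau(\theta,-v)\ge2\Gamma|v|\qquad\text{for all }\theta\in\nabla f(\Omega).\tag{17}$$

Each of these sets $\mathcal Y(\theta)$ thus has nonempty interior.

Fix $\theta_0\in\nabla f(\Omega)$ and $\varepsilon=\Gamma/1000$. Shrinking $\mathcal Y(\theta_0)$ toward an interior point gives a sublinear $\rho$ and $s>0$ with

$$\tau(\theta_0,\cdot)-\varepsilon|\cdot|\le\rho\le\tau(\theta_0,\cdot)-2s|\cdot|.$$

By Lemma 4, the hypothesis of Proposition 1 holds under $\mathbb P_{\theta_0}$ for some $L_0$, with $\eta_0/2$ in place of $\eta_0$. The noise has a density, so the law of the wrapped differences in a fixed box depends continuously on the phase, in total variation. The hypothesis therefore holds for all phases with slopes in a neighborhood of $\theta_0$. Shrink that neighborhood so that $\tau(\theta,\cdot)\le\tau(\theta_0,\cdot)+\varepsilon|\cdot|$ on it. Finitely many such neighborhoods cover $\nabla f(\Omega)$.

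For a corner $z\in N\Omega$, put

$$\tau^z(v)=\sup\{\tau(\nabla f(u),v):u\in\Omega,\ |Nu-z|_\infty\le40\sqrt N\}.$$

Now call the box of scale $L$ at $z$ *good* if it has a $(\tau^z,\Gamma/10,L)$-certificate. We have shown that, for every $A$,

$$\mathbb P(\text{the box is not good})\lesssim_AL^{-A}\qquad(L\le\sqrt N).\tag{18}$$

The same estimate holds for all $L$ under $\mathbb P_\theta$ with $\theta=\nabla f(z/N)$. Both estimates are uniform in $z$ and $N$.

*2) A reference image.* Use dyadic scales from $32$ to the largest dyadic $L_*\le\sqrt N$. By (17) and Lemma 3, certificates of the same scale have equal gradients on overlaps of the boxes $B(\cdot,9L)$. Certificates of scales $L$ and $2L$ at $z$ have equal gradients on $B(z,9L)$.

Let $\mathcal G$ be the event that all boxes of scale $L_*$ centered in $N\Omega$ are good. Its complement is negligible by (18). On $\mathcal G$, the certificates glue to an integer image $h$.

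Let $R(z)$ be the least scale such that the boxes at $z$ are good at all scales from $R(z)$ to $L_*$. On $\mathcal G$, all moments of $R(z)$ are uniformly bounded. For $R(z)\le L\le L_*$, the gradient of $h$ on $B(z,9L)$ is that of the certificate of scale $L$.

*3) Minimizers are close to $h$.* Let $k$ be a minimizer. By (9), every contour $\gamma$ of $k-h$ has $\operatorname{cost}_h(\gamma)\le0$.

Suppose $\gamma$ moves distance $L_*$ from its start, and cut it as in (16). The inscribed polygon, divided by $N$, is admissible. If its length is $\Lambda$, it has at most $2\Lambda/L_*$ sides. By (7), $\operatorname{cost}_h(\gamma)\ge\Gamma\Lambda-\Gamma\Lambda/5>0$, a contradiction. So every contour has diameter $d\le2L_*$.

It follows that $k-h$ is a constant plus a signed sum of indicators of the small regions that the contours cut off. Suppose such a region contains $x$, and let $z$ be a corner of $x$. If $d>R(z)$, take the dyadic $L$ with $L<d\le2L$. Then $R(z)\le L\le L_*$ and $\gamma\subset B(z,9L)$. Cutting $\gamma$ at two points at distance $d$ produces at most three pieces, so

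$$\operatorname{cost}_h(\gamma)\ge\Gamma d-3\Gamma L/10>0.$$

This is again impossible. All contours that contribute at $x$ therefore lie in $B(z,9R(z))$.

Let $\nabla j$ be their sum. By (9), $E(h+j)\le E(h)$. The size of $h$ in that box is at most $R(z)^3$, so (A3) gives $\sum_e|\nabla j_e|\lesssim R(z)^3$. If $z'$ is a corner of $x'$, we conclude that

$$|k_x-k_{x'}|\le|h_x-h_{x'}|+O\big(R(z)^3+R(z')^3\big).$$

It remains to bound the variance and the mean of $Z=(h_x-h_{x'})\mathbf 1_{\mathcal G}$. Note that $|Z|$ is at most a power of $N$.

*4) The variance.* Resample the noise at one pixel $w$, and mark the new objects with a tilde. Work on $\mathcal G\cap\tilde{\mathcal G}$, and put $R^+(z)=\max\{R(z),\tilde R(z)\}$.

If $R^+(z)<|z-w|/20$, the box of scale $R^+(z)$ at $z$ does not contain $w$. Then $\nabla h=\nabla\tilde h$ around $z$. Let $R_w$ be the largest $R^+(z)$ among the remaining corners, or zero if there are none. By (18) and a union bound, all moments of $R_w$ are uniformly bounded.

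The two gradients agree outside a square of side $O(R_w)=O(\sqrt N)$, whose complement in the image is connected. Inside it, they differ by $O(R_w^3)$ on each edge. Hence $|Z-\tilde Z|\lesssim R_w^5$, and $Z=\tilde Z$ unless $w$ is within $O(R_w)$ of $x$ or $x'$. The Efron–Stein inequality [19] now gives

$$\operatorname{Var}Z\le\tfrac12\sum_w\mathbb E(Z-\tilde Z)^2\lesssim1.$$

*5) The mean.* Fix an edge $e$ of direction $i$ at a corner $z$, and put $\theta=\nabla f(z/N)$. Let $F_L$ be the value of $\nabla\hat\phi_e$ in a certificate of scale $L$ at $z$, or zero if the box is not good. It is a function of the wrapped differences in the box, and $|F_L|\le L^3$. By (18), $\|F_{2L}-F_L\|_2\lesssim L^{-5}$, under $\mathbb P$ for $L<L_*$ and under $\mathbb P_\theta$ for all $L$.

Under $\mathbb P_\theta$, the limit $F_\infty$ and its analogues at the other edges form a stationary curl-free field $\theta+\nabla n+2\pi\xi$, with $\xi\in L^p$. By Lemma 3, $\xi_e$ agrees, with probability tending to one, with the gradient of the image built in Lemma 4. So $\xi$ has zero gap (12) for every dual field $Y$.

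Subtract from a primitive of $\xi$ its moving average over boxes of radius $r$. The result is stationary, and its gradient tends to $\xi-\mathbb E\xi$ in $L^p$ as $r\to\infty$. Since $Y$ is divergence free, $\mathbb E\,Y\cdot\xi=y\cdot\mathbb E\xi$. With (13), this gives

$$\Phi(\xi)=\sigma(\theta,0)+y\cdot\mathbb E\xi\qquad\text{for all }y\in\mathcal Y(\theta).$$

As $\mathcal Y(\theta)$ has interior points, $\mathbb E\xi=0$. Thus $\mathbb E_\theta F_\infty=\theta_i$.

In a box of scale $L$, the phase differs from its tangent plane by $O(L^2/N)$. By (A2), the square root of the noise density is Lipschitz. The two laws of the wrapped differences therefore have Hellinger distance $O(L^3/N)$. By Cauchy–Schwarz, any function $G$ of these differences satisfies

$$|\mathbb EG-\mathbb E_\theta G|\lesssim\frac{L^3}N\big(\|G\|_{L^2(\mathbb P)}+\|G\|_{L^2(\mathbb P_\theta)}\big).$$

Apply this to $F_{32}$ and to the increments $F_{2L}-F_L$. Summing gives $\mathbb EF_{L_*}=\theta_i+O(1/N)$. Since $\nabla\phi_e=\theta_i+O(1/N)$ and $\mathbb E\nabla n_e=0$, we obtain $\mathbb E[\nabla h_e\mathbf 1_{\mathcal G}]=O(1/N)$. A path of at most $2N$ edges joins $x$ to $x'$, so $|\mathbb EZ|\lesssim1$. ■

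*Proof of Lemma 5:* Divide $\Omega$ into small squares, and freeze the slope at one value $\theta$ in each. By (4) and the law of large numbers, this changes the energy by at most $\varepsilon N^2/4$, simultaneously for all the images considered.

In one square, take a dual field $Y$ from the proof of Lemma 4. Take also a smooth cutoff $0\le\chi\le1$, supported in the square and equal to one on most of it. Let $\chi_e$ be its value at the rescaled tail of $e$. Since $V_e\ge0$, (12) gives

$$\sum_eV_e(\nabla k_e)\ge\sum_e\chi_eY_e\nabla k_e-\sum_e\chi_eV_e^*(Y_e).$$

By (13) and the ergodic theorem, the last term, with its sign, equals $N^2\sigma(\theta,0)\int\chi+o(N^2)$. Since $Y$ is divergence free, summation by parts bounds the first term in absolute value by

$$O(N^{-1})\,\|k-\bar k\|_2\|Y\|_2\lesssim N\operatorname{err}(k).$$

Sum over the squares, and then choose $c_0$ small. ■

*Proof of Theorem 1(b):* Take an admissible curve with negative integral in (7), and contract it slightly toward the center of $\Omega$. If it is open, join its ends to $\partial\Omega$ by short segments and close it outside $\Omega$. Since $\tau$ is bounded and upper semicontinuous, the integral over the part inside $\Omega$ remains negative.

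Let $g$ be the mollified winding number of this curve. Then $\nabla g$ is the mollification of $J\gamma'\,ds$. For a narrow mollifier, sublinearity and upper semicontinuity give $\int_\Omega\tau(\nabla f,J^{-1}\nabla g)<0$. By (6) and monotone convergence, there are $\lambda,\varepsilon>0$ with

$$\int_\Omega\sigma(\nabla f,\lambda\nabla g)<\int_\Omega\sigma(\nabla f,0)-3\varepsilon.$$

Divide $\Omega$ into small squares. In each, add to $\lambda Ng(x/N)$ a local field that nearly attains (5) at the center of the square. All differences are bounded, so the seams cost $O(N)$. By (4), the law of large numbers, and (3), with probability tending to one some integer image has energy at most

$$N^2\Big(\int_\Omega\sigma(\nabla f,0)-2\varepsilon\Big).$$

Every minimizer obeys this bound and has $\sum_e|\nabla k_e|^p\lesssim N^2$. Lemma 5 completes the proof. ■

*Proof of Proposition 2:* By Section II-B, $\sigma(\theta,t)$ tends to its noiseless value $\sum_iV_{e_i}(t_i)$, uniformly for $\theta\in\Theta$ and $|t|\le1$. Taking $\lambda=1$ in (6) shows that $\mathcal Y(\theta)$ eventually lies in any given neighborhood of $\mathcal Y_0(\theta)$.

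For the converse, consider the planar phase on an $N\times N$ image. Call an edge *noisy* if one of its step costs at $k=0$ differs from the noiseless value by more than $\varepsilon$. The probability $q$ of this event tends to zero, uniformly on $\Theta$.

An edge shares a pixel with six others. Hence the probability that some simple walk of length $m$ from a given corner crosses at least $\varepsilon m$ noisy edges is at most $8^mq^{\varepsilon m/7}$. This is at most $e^{-3m}$ for weak noise.

Step costs at $k=0$ are bounded. So there is a constant $c_3$ with the following property. If $y\in\mathcal Y_0(\theta)$ is at distance at least $c_3\varepsilon$ from the boundary, then, with probability tending to one, every simple walk of length at least $\ln N$ has

$$\operatorname{cost}_0(\gamma)\ge y\cdot J(b-a).$$

Fix $t$ and a local field $h$. By (3), round $t\cdot x+h$ to an integer image $k$ of no greater energy. Remove the contours of $k$ of length at least $\ln N$, obtaining $k'$. Since $\nabla k$ is bounded, $\operatorname{err}(k')=O(\ln^2N)$. The vectors $J(b-a)$ of the removed contours add up to $tN^2+O(N\ln N)$. By (9) and Lemma 5,

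$$E(k)\ge E(k')+N^2y\cdot t-o(N^2)\ge N^2[\sigma(\theta,0)+y\cdot t]-o(N^2).$$

Let $N\to\infty$ and take the infimum over $h$. We obtain $\sigma(\theta,t)\ge\sigma(\theta,0)+y\cdot t$ for all $t$, that is, $y\in\mathcal Y(\theta)$. ■

*Proof of Theorem 2:* If $0\le A<A_c$, then $\mu$ is a norm. By (10) and (11), every admissible curve has tension at least $4\pi(1-A/A_c)\int\mu(\gamma')\,ds$, so $\Gamma(Af)>0$. If $A>A_c$, some curve has negative tension in one of its two orientations. Theorem 1 applies in both cases. The weak-noise limit is Proposition 2 at $\theta=0$.

Now let the noise be uniform. Fix $t$ and a local field $h$, and take independent uniform variables $U,U'$ on $[0,1)$. The noise $n'_x=\mathcal W(n_x-2\pi(t\cdot x+U'))$ is again independent and uniform. The image

$$n'+2\pi\lfloor h(n')+U\rfloor+2\pi(t\cdot x+U')$$

has the form $n+2\pi k$ with $k$ integer. Its expected energy per pixel exceeds that of $h$ by $4\pi^2|t|^2$, because the cross term vanishes by stationarity. Averaging $k-t\cdot x$ over $U$ and $U'$ gives a local field. By Jensen's inequality,

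$$\sigma(0,t)\le\sigma(0,0)+4\pi^2|t|^2.$$

For laws tending to the uniform law, continuity of $\sigma$ and (6) give $\limsup\mu(v)\le\pi\lambda|v|^2$ for every $\lambda>0$. Since $\mu\ge0$, we conclude that $\mu\to0$. ■
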